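# Maximum entropy models of large biological systems: how badly can they fail?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise maximum entropy models fit small groups of neurons well. Roudi, Nirenberg and Latham argued that this is to be expected below a crossover size $N_c=1/\delta$, where $\delta$ is the firing probability per bin, and that it leaves the quality of the fit in large systems undetermined. Here we ask how poor that fit can be. We show that, as more neurons are sampled from any population, the fraction of the multi-information captured by the pairwise model converges. Its limit is at least an explicit constant that depends only on $\delta$. The constant is sharp, and equals $1/(2\ln 2)\approx0.72$ at $\delta=1/2$. For models of order $k$, the sharp constant passes from near zero to near one at $k\approx\sqrt{N_c}$. The same scale governs extrapolation: the distributions of groups of $k$ neurons determine the limiting goodness of fit if $k\gg\sqrt{N_c}$, and may say nothing about it if $k\ll\sqrt{N_c}$. These results follow from an inequality that holds for every distribution on $N$ binary variables. It shows that redundancy of any order among $n$ neurons becomes visible to low order models once $N\gg2^n$. An exponential delay is unavoidable, and before the limit is reached the goodness of fit can pass through any sequence of plateaus.

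## 1 Introduction

The joint activity of many neurons cannot be tabulated, so it has to be modeled. A common choice is the distribution of largest entropy that has the measured firing rates and pairwise correlations. In groups of about ten cells, this model accounts for most of the departure from independence [1,2].

Whether the success carries over to large populations is a harder question. Roudi, Nirenberg and Latham [3] studied the fraction $\Delta_N$ of the multi-information that the pairwise model misses in a group of $N$ neurons. They found that $\Delta_N$ is generically small and linear in $N$ when the group rarely fires. They sketched several ways in which the curve might continue past the crossover $N_c=1/\delta$, and suggested that a plateau there would justify extrapolation. Later work has followed the curve in simulated networks [4] and has computed its limit for populations of identical neurons [5].

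We ask which continuations are possible at all. One might expect no restriction, since binary variables can be strongly dependent while every pair is independent. However, a fixed population cannot hide its dependencies from the pairwise model indefinitely. We show that $\Delta_N$ always levels off at or below a ceiling set by the firing probability alone. We compute the ceiling, find the model order needed to bring it close to zero, and determine how large a network must be for it to apply.

## 2 Results

### 2.1 Populations and goodness of fit

Let $\mathbf r\in\{0,1\}^N$ be the firing pattern in one time bin. We measure entropy in nats and write $h$ for the binary entropy function. The entropy of $\mathbf r$ is $S_{true}$, and the sum of the single neuron entropies is $S_{ind}$. For $k\ge2$, let $S^{(k)}$ be the largest entropy of a distribution that agrees with the true one on every set of at most $k$ neurons. Define

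$$I_N=S_{ind}-S_{true},\qquad I_N^{(k)}=S_{ind}-S^{(k)},\qquad \Delta_N^{(k)}=1-\frac{I_N^{(k)}}{I_N}.\tag{1}$$

Thus $I_N$ is the multi-information, and $I_N^{(k)}$ is the part captured by the model of order $k$ [6]. The measure used in [3] is $\Delta_N=\Delta_N^{(2)}$.

To let $N$ grow we need a population to sample from. A *population* consists of a probability space of neurons $u$, a probability space of network states $\omega$, and a measurable function $f(u,\omega)\in[0,1]$. The neurons $u_1,\dots,u_N$ are drawn independently, and they give the distribution

$$p_{true}(\mathbf r)=\mathbb E_\omega\prod_i f(u_i,\omega)^{r_i}\,[1-f(u_i,\omega)]^{1-r_i}.\tag{2}$$

As in [4], $I_N$ and $I_N^{(k)}$ are averaged over the choice of neurons before their ratio is taken. A population is *correlated* if $I_N>0$ for some $N$.

The state $\omega$ is unrestricted. It may be the entire firing pattern of a network, in which case Eq. (2) describes sampling that network with replacement. At the other extreme, a population is *homogeneous* if $f(u,\omega)=X(\omega)$ for a single random variable $X$. In Sec. 2.5 we drop the sampling assumption altogether.

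### 2.2 A ceiling on $\Delta_N$

The ceiling is given by a problem in one variable. For $0<\delta<1$, put

$$D(x)=x\ln\frac x\delta+(1-x)\ln\frac{1-x}{1-\delta},\qquad \kappa_k(\delta)=\inf_{X,Y}\frac{\mathbb E D(Y)}{\mathbb E D(X)}.\tag{3}$$

The infimum is over nonconstant random variables $X,Y\in[0,1]$ that have mean $\delta$ and the same first $k$ moments. Note that $\mathbb ED(X)=h(\delta)-\mathbb Eh(X)$. The constant $\kappa_k(\delta)$ lies in $[0,1]$, is nondecreasing in $k$, and is unchanged by $\delta\mapsto1-\delta$.

**Result 1.** *Let $R\subset(0,1)$ be an interval. In every correlated population whose neurons have firing probabilities in $R$, the sequence $\Delta_N^{(k)}$ converges, and*

$$\Delta_\infty^{(k)}\le 1-\inf_{\delta\in R}\kappa_k(\delta).\tag{4}$$

*No smaller bound holds for all such populations. For the pairwise model,*

$$\kappa_2(\delta)=\frac{\delta^2\,\ln[(1-\delta)/\delta]}{(1-2\delta)\,\ln[1/(1-\delta)]}\quad(\delta<\tfrac12),\qquad \kappa_2(\tfrac12)=\frac1{2\ln2},\tag{5}$$

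*and this function increases on $(0,\frac12]$.*

The proof is in Methods, Secs. 5.2 and 5.3. Some values are:

| Firing probability $\delta$ | 0.5 | 0.3 | 0.1 | 0.02 |
|---|---|---|---|---|
| Fraction guaranteed, $\kappa_2(\delta)$ | 0.72 | 0.53 | 0.26 | 0.08 |

For neurons that are active half the time, then, no mechanism can make the pairwise model miss more than 28% of the multi-information in the limit.

### 2.3 The crossover lies at $\sqrt{N_c}$

For sparse firing the pairwise guarantee is weak, since $\kappa_2\approx\delta\ln(1/\delta)$. How high an order is needed to repair it? A typical pattern of fewer than $N_c$ neurons contains no spike, which suggests $k\approx N_c$. In fact much less is enough. Here and below, $c$ and $C$ denote positive absolute constants.

**Result 2.** *Let $\delta\le\frac12$ and $z=(k-1)^2\delta=(k-1)^2/N_c$. Then, uniformly in $k$ and $\delta$,*

$$\kappa_k(\delta)=z\ln(1/z)+O(z)\qquad\text{for } z\le\tfrac12,\tag{6a}$$

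$$\frac cz\le1-\kappa_k(\delta)\le\frac{2\ln2}{z}\qquad\text{for } z\ge\tfrac12.\tag{6b}$$

A model of order $k\gg\sqrt{N_c}$ therefore captures nearly all the multi-information of every sufficiently large sample. A model of order $k\ll\sqrt{N_c}$ can miss nearly all of it. The square root appears because a polynomial of degree $k$ can resolve a distance of about $1/k^2$ at the end of an interval, and a small firing probability lies at the end of $[0,1]$ (Sec. 5.4).

### 2.4 What subsystems say about the whole

We can now give a quantitative answer to the extrapolation problem of [3]. Call two populations *$k$-equivalent* if they have the same neurons, and almost every group of $k$ neurons has the same distribution in both. Let $\Gamma_k(\delta)$ be the supremum of the difference between the pairwise limits $\Delta_\infty$ of two correlated, $k$-equivalent populations in which all firing probabilities equal $\delta$. This is the uncertainty that remains when all subsystems of size $k$ are known exactly.

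**Result 3.** *For every $k\ge2$ and $0<\delta<1$,*

$$\frac{1-\sqrt{\kappa_k(\delta)}}{1+\sqrt{\kappa_k(\delta)}}\le\Gamma_k(\delta)\le1-\kappa_k(\delta).\tag{7}$$

For $k\gg\sqrt{N_c}$, the subsystems fix $\Delta_\infty$ to within $O(N_c/k^2)$. For $k\ll\sqrt{N_c}$, the same subsystems can come from a population with $\Delta_\infty\approx0$ and from one with $\Delta_\infty\approx1$ (Sec. 5.5).

This does not conflict with the observation in [3] that a small value of $\Delta_k$ is uninformative. It shows that, between $\sqrt{N_c}$ and $N_c$, the subsystem distributions contain information that this single number discards.

### 2.5 Finite networks

The upper bounds above come from an inequality that assumes nothing about the distribution.

**Result 4.** *Consider any distribution on $\{0,1\}^N$, and let $\delta\in(0,1)$ be its firing probability averaged over neurons. Let $Z$ be any random variable, jointly distributed with $\mathbf r$, that takes at most $M$ values. Put $H_Z=\sum_iH(r_i\mid Z)$ and $\mathcal E=CM\ln^5(e+N/M)$. Then, for every $k\ge2$,*

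$$S^{(k)}\le[1-\kappa_k(\delta)]\,Nh(\delta)+\kappa_k(\delta)\,H_Z+\mathcal E,\tag{8a}$$

$$S^{(k)}\le H_Z+\frac{2N\ln2}{(k-1)^2}+\mathcal E.\tag{8b}$$

The error $\mathcal E$ is $o(N)$ whenever $M=o(N)$. The neurons need not be independent given $Z$, and the maximum entropy model is told nothing about $Z$.

The most useful choice of $Z$ is the pattern of $n$ of the neurons. Following [3], let $I(1;n)$ be the average mutual information between one neuron and $n$ others. If all firing probabilities equal $\delta$, averaging Eq. (8a) over the choice of the $n$ neurons gives

$$\frac{I_N^{(k)}}N\ge\kappa_k(\delta)\,I(1;n)-C\,\frac{2^n}N\ln^5\!\Big(e+\frac N{2^n}\Big).\tag{9}$$

The information $I(1;n)$ may be carried entirely by interactions of high order. Even so, a fraction $\kappa_2$ of it is captured by the pairwise model once $N\gg2^n$. Since $I_N/N\le I(1;N-1)$, the ceiling applies approximately to any finite network in which $I(1;n)$ has saturated at such an $n$, provided the error in Eq. (9) is small compared with $I(1;n)$.

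The condition $N\gg2^n$ is sharp for $k=2$ and $\delta=\frac12$. For every fixed $k$ and $\delta$, a size exponential in $n$ is necessary (Sec. 5.6).

Equation (8b) has a consequence that is free of any condition on firing rates. In every population, the model of order $k$ overestimates the limiting entropy per neuron by at most $2/(k-1)^2$ bits.

## 3 Does a plateau show that the limit has been reached?

Result 1 guarantees that $\Delta_N$ eventually levels off, so it is tempting to identify an observed plateau with the limit. Without further assumptions this is not justified, however long the plateau is and however far it lies above $N_c$.

**Result 5.** *Fix $k\ge2$, $0<\delta<1$ and any numbers $d_1,\dots,d_L\in[0,1)$. There are populations, indexed by an integer $K$ and with all firing probabilities equal to $\delta$, such that for each $j$*

$$\max_{K^{3j-2}\le N\le K^{3j-1}}\big|\Delta_N^{(k)}-d_j\big|\to0\qquad\text{as }K\to\infty.\tag{10}$$

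The plateaus may rise or fall in any order, and they may lie above the ceiling. In the construction (Sec. 5.6), each source of redundancy lowers the true entropy at one sample size and the entropy of the model at another. Equation (9) limits the delay between the two, but leaves enough room to produce any finite sequence of values.

## 4 Discussion

We have found the worst possible large $N$ behavior of maximum entropy models of each order. It depends only on the firing probability, and it is already approached by homogeneous populations. Diversity among neurons can postpone the limit, but cannot push it above the ceiling.

### 4.1 Relation to earlier work

The closest earlier result is that of Macke, Opper and Bethge [5], who built on Amari et al. [7]. They computed the limiting entropy of the pairwise model for homogeneous populations, and noted an extension to finitely many homogeneous pools. They also observed that the model stays close to a dichotomized Gaussian population when $\delta$ is near $\frac12$, but not necessarily otherwise. Equation (5) gives a bound of this kind for all populations. Our homogeneous calculations use the same reduction to spike counts as theirs.

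Merchan and Nemenman [8] found numerically that pairwise models fit strongly constrained networks with higher order couplings. They illustrated this with parity gates whose outputs begin to repeat as the network grows, and our parity example works the same way. Result 4 requires neither repeated neurons nor low entropy. Albanna et al. [9] showed that given pairwise statistics are compatible with entropies ranging from logarithmic to linear in $N$. This is consistent with our results, because the low entropy distributions may change with $N$.

Several ingredients of the proofs are known. Conditioning on a few variables, or on a short description of the pattern, is standard in mean field theory [10–12]. That work approximates a given distribution by a mixture of simpler ones. We need instead a bound shared by all distributions with the same low order moments, and we obtain it from the spectrum of a small matrix that is linear in $\mathbf r$. Steps 2 and 3 of Sec. 5.1 are related to the operator Jensen inequality [13], and use asymmetric least squares losses [14]. The use of polynomial approximation and moment matching, with its rate $k^{-2}$, is familiar from entropy estimation [15,16]. The minimum of the function $g$ in Sec. 5.3 is due to Hoeffding [17], and polynomial constructions of $k$-wise independent variables go back to Joffe [18].

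### 4.2 Outlook

Our results concern exact marginals in single time bins. They do not say how much data is needed to exploit groups of $\sqrt{N_c}$ neurons, and the amount may be very large, because the relevant moments involve rare synchronous events. Nor do they say that any particular recording is near its limit. Two mathematical questions also remain. We have no closed form for $\kappa_k$ when $k>2$, and we have identified the base of the exponential delay only for $k=2$ and $\delta=\frac12$.

## 5 Methods

### 5.1 Bounding the entropy by low order moments

Here we prove Result 4. We may assume $M\le N$, since otherwise $\mathcal E\ge N\ln2$ when $C\ge1$. Let $p$ be the true distribution, let $q$ be any distribution with the same marginals of order $k$, and put $\epsilon=M/(2N)$.

The plan is to construct a function $F(\mathbf r)$ whose mean bounds the entropy from above, is small under $p$, and is controlled by $k$ moments.

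**Step 1: entropy as a sum of least squares problems.** For $\alpha,\beta\ge1$,

$$\min_y\big[\alpha x(1-y)^2+\beta(1-x)y^2\big]=\frac{\alpha\beta\,x(1-x)}{\alpha x+\beta(1-x)}.\tag{11}$$

With $\alpha=1/s$ and $\beta=1$ this equals $\ell_s(x)=x(1-x)/[x+s(1-x)]$, which lies in $[0,1]$. Direct integration gives $\int_0^1\ell_s(x)\,ds=-x\ln x$.

We discretize this integral. Let $n_0=\lceil\log_2(1/\epsilon)\rceil$. Discarding $s<2^{-n_0}$ costs at most $\epsilon$. On each remaining dyadic interval $[b,2b]$, the expansion of $\ell_s(x)$ about $s=3b/2$ is a geometric series with ratio at most $\frac13$ in absolute value. So $\ell_s(x)$ is within $\frac32\,9^{-n_0}$ of a polynomial in $s$ of degree $2n_0-1$. The Gauss–Legendre rule with $n_0$ nodes has positive weights and is exact for such polynomials. Its total error over all the intervals is therefore at most $3\cdot9^{-n_0}\le\epsilon$.

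Treat $-(1-x)\ln(1-x)$ in the same way, with $\alpha=1$ and $\beta=1/s$. We obtain $J=2n_0^2$ triples $(w_a,\alpha_a,\beta_a)$, with $w_a>0$, $\sum_aw_a\le2$ and $\alpha_a,\beta_a\in[1,2/\epsilon]$, such that

$$\tilde h(x)=\sum_{a=1}^Jw_a\min_y\big[\alpha_ax(1-y)^2+\beta_a(1-x)y^2\big]\quad\text{satisfies}\quad|\tilde h-h|\le4\epsilon\ \text{ on }[0,1].\tag{12}$$

**Step 2: the function $F$ and its mean under $p$.** Let $y_a(x)$ be the minimizer in the $a$th term of Eq. (12), and let $x_i(Z)=\mathbb E_p[r_i\mid Z]$. Let $V\subset\mathbb R^N$ be spanned by the all-ones vector $\mathbf 1$ and the vectors $\big(y_a(x_i(Z))\big)_{i\le N}$, over all $a$ and all values of $Z$. Then $\dim V\le1+MJ$. Define

$$L_a(\mathbf x,\mathbf v)=\sum_i\big[\alpha_ax_i(1-v_i)^2+\beta_a(1-x_i)v_i^2\big],\qquad F(\mathbf r)=\sum_aw_a\min_{\mathbf v\in V}L_a(\mathbf r,\mathbf v).\tag{13}$$

Given $Z$, bound each minimum by its value at $v_i=y_a(x_i(Z))$. Because $L_a$ is affine in its first argument,

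$$\mathbb E_pF\le\sum_i\mathbb E\,\tilde h(x_i(Z))\le H_Z+4\epsilon N.\tag{14}$$

**Step 3: the mean of $F$ bounds the entropy.** For binary $\mathbf r$ we have $L_a(\mathbf r,\mathbf v)=\sum_ic_i(r_i-v_i)^2$ with $1\le c_i\le2/\epsilon$. Comparison with $\mathbf v=0$ shows that the minimizer $\mathbf v_a^*\in V$ has norm at most $3\sqrt{N/\epsilon}$.

The ball of this radius in $V$ has an $\epsilon\sqrt N$-net with at most $(1+6\epsilon^{-3/2})^{\dim V}$ points. Let $\hat{\mathbf v}_a$ be a net point nearest to $\mathbf v_a^*$. The gradient of $L_a$ along $V$ vanishes at $\mathbf v_a^*$, so

$$L_a(\mathbf r,\hat{\mathbf v}_a)\le L_a(\mathbf r,\mathbf v_a^*)+2\epsilon N.$$

The list $U=(\hat{\mathbf v}_a)_{a\le J}$ is a function of $\mathbf r$, and its entropy is at most

$$B=J(1+MJ)\ln(1+6\epsilon^{-3/2}).$$

Put $\mathbf x(U)=\mathbb E_q[\mathbf r\mid U]$. Using subadditivity of entropy, then Eq. (12), and then the fact that $L_a$ is affine,

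$$\begin{aligned}S(q)&\le B+\mathbb E_q\sum_ih(x_i(U))\\&\le B+4\epsilon N+\sum_aw_a\,\mathbb E_qL_a(\mathbf x(U),\hat{\mathbf v}_a)\\&=B+4\epsilon N+\sum_aw_a\,\mathbb E_qL_a(\mathbf r,\hat{\mathbf v}_a)\;\le\;B+8\epsilon N+\mathbb E_qF.\end{aligned}\tag{15}$$

**Step 4: reduction to one variable.** Let $\Pi$ be the orthogonal projection onto $V$. Consider

$$A(\mathbf r)=\Pi\,\mathrm{diag}(\mathbf r)\,\Pi$$

as a symmetric operator on $V$. Its eigenvalues $\lambda_j$ lie in $[0,1]$. Let $b_j$ and $v'_j$ be the coordinates of $\mathbf 1$ and of $\mathbf v\in V$ in an orthonormal eigenbasis. Then

$$L_a(\mathbf r,\mathbf v)=\sum_j\big[\alpha_a\lambda_j(b_j-v'_j)^2+\beta_a(1-\lambda_j)v_j'^{\,2}\big].$$

Minimizing each coordinate separately gives

$$F(\mathbf r)=N\int\tilde h\,d\mu_{\mathbf r},\tag{16}$$

where $\mu_{\mathbf r}$ is the probability measure with mass $b_j^2/N$ at $\lambda_j$.

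The $l$th moment of $\mu_{\mathbf r}$ is $\mathbf 1^{\mathsf T}A(\mathbf r)^l\mathbf 1/N$. This is a polynomial of degree at most $l$ in $\mathbf r$, and for $l=1$ it is $\sum_ir_i/N$. Hence random variables $X$ and $Y$ with laws $\mathbb E_p\mu_{\mathbf r}$ and $\mathbb E_q\mu_{\mathbf r}$ have mean $\delta$ and the same first $k$ moments. Equations (12) and (14)–(16) give

$$N\,\mathbb Eh(X)\le H_Z+8\epsilon N,\qquad S(q)\le N\,\mathbb Eh(Y)+12\epsilon N+B.\tag{17}$$

By the definition of $\kappa_k$,

$$\mathbb Eh(Y)\le(1-\kappa_k)h(\delta)+\kappa_k\,\mathbb Eh(X).$$

(This is trivial if $X$, and hence $Y$, is constant.) Since $20\epsilon N+B\le CM\ln^5(e+N/M)$, maximizing over $q$ proves Eq. (8a).

In Sec. 5.4 we construct a polynomial $P$ of degree at most $k$ with $0\le h-P\le2\ln2/(k-1)^2$ on $[0,1]$. As $\mathbb EP(X)=\mathbb EP(Y)$, we get $\mathbb Eh(Y)\le\mathbb Eh(X)+2\ln2/(k-1)^2$. This proves Eq. (8b).

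### 5.2 The large $N$ limit

In a population, $I_{n+1}-I_n=I(1;n)$ is nondecreasing and bounded. So $I_N/N$ converges to $\mathcal I=\lim_nI(1;n)$, which is positive if the population is correlated.

The entropy $S^{(k)}$ is subadditive over disjoint groups of neurons, because restricting a distribution to a group preserves the constraints within it. Thus $I_N^{(k)}$ is superadditive, and $I_N^{(k)}/N$ converges to some $\mathcal I^{(k)}\le\mathcal I$. It follows that $\Delta_\infty^{(k)}=1-\mathcal I^{(k)}/\mathcal I$ exists.

Let $\kappa=\inf_{\delta\in R}\kappa_k(\delta)$, and let $Z$ be the pattern of the first $n$ sampled neurons. Cut $R$ into $G$ equal intervals and group the neurons by firing probability. Apply Eq. (8a) to each group. We may replace $\kappa_k$ by $\kappa$ there, because $H_Z\le Nh(\delta)$. Within a group, $h$ varies by at most some $\eta_G$, where $\eta_G\to0$ as $G\to\infty$. Summing over groups and averaging over the sample,

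$$I_N^{(k)}\ge\kappa\,(N-n)\,I(1;n)-N\eta_G-CG\,2^n\ln^5(e+N).$$

Divide by $N$, and let $N$, $G$ and $n$ tend to infinity in that order. This gives $\mathcal I^{(k)}\ge\kappa\mathcal I$, which is Eq. (4). The same choice of $Z$ in Eq. (8b), without grouping, gives $\mathcal I-\mathcal I^{(k)}\le2\ln2/(k-1)^2$.

To prove sharpness, let $\bar r=\sum_ir_i/N$. Counting the patterns with a given number of spikes shows that every distribution $q$ satisfies

$$S(q)\le\ln(N+1)+N\,\mathbb E_qh(\bar r).\tag{18}$$

In the homogeneous population defined by $X$ we have $S_{true}\ge N\,\mathbb Eh(X)$ and $\bar r\to X$. Hence $\mathcal I=\mathbb ED(X)$.

If $X$ and $Y$ share $k$ moments, their populations have the same $\mathcal I^{(k)}$, which is therefore at most $\mathbb ED(Y)$. The population defined by $X$ then has $\Delta_\infty^{(k)}\ge1-\mathbb ED(Y)/\mathbb ED(X)$. Optimizing over $X$, $Y$ and $\delta\in R$ shows that Eq. (4) cannot be improved.

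### 5.3 Two ways to bound $\kappa_k$

From now on we take $\delta\le\frac12$ when estimating $\kappa_k$. Let $g(x)=D(x)/(x-\delta)^2$. Then $g(x)=G_\delta(x)+G_{1-\delta}(1-x)$, where, by partial fractions,

$$G_a(x)=\frac{x\ln(x/a)-x+a}{(x-a)^2}=\int_0^\infty\frac{t\,dt}{(t+a)^2(t+x)}.\tag{19}$$

In particular, $g$ is positive, continuous and convex on $[0,1]$.

**Lower bounds.** *If a polynomial $Q$ of degree at most $k-2$ satisfies $\lambda g\le Q\le g$ on $[0,1]$, then $\kappa_k\ge\lambda$.*

Indeed, $(x-\delta)^2Q(x)$ has the same mean under $X$ and $Y$, and it lies between $\lambda D$ and $D$.

**Upper bounds.** *If nonzero, finitely supported positive measures $\sigma$ and $\tau$ on $[0,1]$ agree on polynomials of degree at most $k-2$, then $\kappa_k\le\tau(g)/\sigma(g)$.*

To see this, first contract both measures slightly toward $0$, if necessary, so that neither has an atom at $\delta$. This preserves the hypothesis and changes the ratio arbitrarily little. For small $\eta>0$, let $\phi_{lin}$ be the linear interpolant of a function $\phi$ at $\delta$ and $\delta+\eta$. The functional

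$$\phi\mapsto(\sigma-\tau)\left(\frac{\phi(x)-\phi_{lin}(x)}{(x-\delta)(x-\delta-\eta)}\right)\tag{20}$$

vanishes on polynomials of degree at most $k$.

Write this functional as $\mu_+-\mu_-$. Here $\mu_+$ and $\mu_-$ are $\sigma$ and $\tau$ divided by the denominator in Eq. (20), which is positive on their supports, together with nonnegative atoms of mass $O(1/\eta)$ at $\delta$ and $\delta+\eta$. Since $D(\delta)=0$ and $D(\delta+\eta)=O(\eta^2)$, we have $\mu_+(D)\to\sigma(g)$ and $\mu_-(D)\to\tau(g)$ as $\eta\to0$.

For fixed $\eta$ and small $\epsilon$, adding the same atom to $\epsilon\mu_+$ and $\epsilon\mu_-$ turns both into probability measures with mean $\delta$. That atom lies at $\delta+O(\epsilon)$, so it contributes $O(\epsilon^2)$ to the mean of $D$. Use these two laws for $X$ and $Y$, and let $\epsilon\to0$ and then $\eta\to0$.

**The pairwise constant.** For $k=2$, take $Q$ constant and take $\sigma$ and $\tau$ to be unit point masses. The two bounds meet, giving $\kappa_2=\min g/\max g$.

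Differentiation gives $g'(1-\delta)=0$ (by symmetry when $\delta=\frac12$). By convexity, $\min g=g(1-\delta)=\ell/(1-2\delta)$, where $\ell=\ln[(1-\delta)/\delta]$ and the value at $\delta=\frac12$ is $2$.

The maximum is at an endpoint. Both $\delta(1-\delta)g(0)$ and $\delta(1-\delta)g(1)$ have the form $y/(e^y-1)$, with $y=-\ln(1-\delta)$ and $y=-\ln\delta$ respectively. This function decreases in $y$, so $\max g=g(0)$. Therefore

$$\kappa_2=\frac{e^y-1}{y}\cdot\frac{\ell}{2\sinh\ell},\qquad y=-\ln(1-\delta).$$

This is Eq. (5). Both factors increase with $\delta$, which completes the proof of Result 1.

### 5.4 Dependence on the order of the model

Here we prove Result 2. Put $m=k-1$, so that $z=m^2\delta$. Let $T_m$ be the Chebyshev polynomial of degree $m$, and write $t=\sinh^2\theta$.

**Lower bounds on $\kappa_k$.** The polynomial

$$R_t(x)=\frac{1+T_m(1-2x)}{1+T_m(1+2t)}$$

equals $1$ at $x=-t$, and satisfies $0\le R_t\le\operatorname{sech}^2m\theta$ on $[0,1]$. Inserting the factor $1-R_t(x)$ into the integral in Eq. (19) therefore produces a polynomial $Q_a$ of degree at most $k-2$, with

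$$G_a(x)\ge Q_a(x)\ge\int_0^\infty\frac{\tanh^2m\theta}{(t+a)^2}\,\frac t{t+x}\,dt\ge\lambda(a)\,G_a(x),\qquad\lambda(a)=\int_0^\infty\frac{a\tanh^2m\theta}{(t+a)^2}\,dt.$$

The last inequality holds because $\tanh^2m\theta$ and $t/(t+x)$ are both nondecreasing in $t$, and so have nonnegative covariance under the probability density $a/(t+a)^2$.

The substitution $t=as$ shows that $\lambda(a)$ increases with $a$. Taking $Q(x)=Q_\delta(x)+Q_{1-\delta}(1-x)$ in Sec. 5.3 gives $\kappa_k\ge\lambda(\delta)$.

Next, note that

$$\int_0^\infty\frac{\operatorname{sech}^2m\theta}{1+t}\,dt=\int_0^\infty2\tanh\theta\,\operatorname{sech}^2m\theta\,d\theta\le\int_0^\infty2\theta\operatorname{sech}^2m\theta\,d\theta=\frac{2\ln2}{m^2}.\tag{21}$$

Since $(t+\delta)^2\ge\delta^2(1+t)$, it follows that $1-\lambda(\delta)\le2\ln2/z$. This is the upper bound in Eq. (6b).

Also, $\sinh m\theta\ge m\sinh\theta$ implies $\tanh^2m\theta\ge m^2t/(1+m^2t)$. Hence, for $z<1$,

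$$\lambda(\delta)\ge G_1(1/z)=\frac{z\,[\ln(1/z)-1+z]}{(1-z)^2}\ge z\ln(1/z)-z.$$

This is one half of Eq. (6a).

The same device gives the polynomial $P$ used in Sec. 5.1. Insert $1-R_t(x)$ into

$$-x\ln x=\int_0^\infty\frac{x(1-x)}{(1+t)(t+x)}\,dt.$$

The result is a polynomial of degree at most $k$. By Eq. (21), it lies below $-x\ln x$ by at most $(1-x)\,2\ln2/m^2$. Adding its mirror image under $x\mapsto1-x$ gives $P$.

**Upper bounds on $\kappa_k$.** For $n\ge1$, let $x_j=\sin^2(j\pi/2n)$ and

$$\Lambda_n(\phi)={\sum_{0\le j\le n}}''\,(-1)^j\phi(x_j),$$

where the double prime halves the terms $j=0$ and $j=n$. Write $x=(1-\cos\varphi)/2$. Then $\Lambda_n(\cos l\varphi)$ equals $n$ if $l$ is an odd multiple of $n$, and vanishes otherwise. In particular, $\Lambda_n$ annihilates polynomials of degree below $n$.

We also use the Fejér polynomial

$$W(x)=\frac{1-T_m(1-2x)}{2x}=m+2\sum_{l=1}^{m-1}(m-l)\cos l\varphi.$$

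It has degree $m-1$, is nonnegative on $[0,1]$, and satisfies $W(0)=m^2$.

*Small $z$.* Suppose $z\le\frac12$. Let $\sigma$ and $\tau$ be the positive and negative parts of $\Lambda_m$. Then $\sigma(g)\ge g(0)/2\ge1/(2\delta)$. The identity $\Lambda_m(W)=0$ says that $\tau(1/x)=m^2/2$.

For $j\ge1$ we have $j^2/z\le x_j/\delta\le(j\pi/2)^2/z$. Since $D(x)\le x\ln(x/\delta)$ for $x\ge\delta$,

$$g(x_j)\le\frac{\ln(1/z)+2\ln(j\pi/2)}{(1-z)^2\,x_j}.$$

Summing over odd $j$, and using $1/x_j\le m^2/j^2$ in the second term, gives $\tau(g)\le m^2[\ln(1/z)+C]/[2(1-z)^2]$. Thus $\kappa_k\le z\ln(1/z)+O(z)$, which completes Eq. (6a).

*Large $z$.* Suppose $z\ge\frac12$. We may assume that $m$ is odd, since increasing $m$ by one cannot decrease $\kappa_k$ and changes $z$ by a bounded factor. Let $\sigma$ and $\tau$ be the positive and negative parts of $\phi\mapsto\Lambda_{2m}(W\phi)$. They agree on polynomials of degree at most $m$.

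The Fourier series

$$\frac1{t+x}=\frac2{\sinh2\theta}\Big(1+2\sum_{l\ge1}e^{-2l\theta}\cos l\varphi\Big)$$

and the symmetry of the nodes give

$$\Lambda_{2m}\Big(\frac1{t+x}\Big)=\Lambda_{2m}\Big(\frac1{t+1-x}\Big)=\frac{4m}{\sinh2\theta\,\sinh4m\theta}.$$

Inserting $W$ multiplies these two values by $W(-t)$ and $W(1+t)$ respectively, because the remainders are polynomials of degree below $2m$. Now $W(-t)=\sinh^2(m\theta)/t$, and $W(1+t)>0$ because $m$ is odd. Equation (19) therefore gives

$$\sigma(g)-\tau(g)\ge\int_0^\infty\frac{4m\sinh^2m\theta}{(t+\delta)^2\sinh4m\theta}\,d\theta\ge\frac c{(\delta+m^{-2})^2}.$$

For the last step we kept only $\theta\le1/m$, where $t\le2/m^2$.

On the other hand, $\sigma(g)\le g(0)\sum_j''W(x_j)=2m^2g(0)\le4m^2/\delta$. Thus $1-\kappa_k\ge cz/[4(1+z)^2]$, which completes Eq. (6b).

### 5.5 Populations with the same subsystems

Here we prove Result 3. By symmetry we take $\delta\le\frac12$. Two $k$-equivalent populations have the same $\mathcal I^{(2)}$ and the same $\mathcal I^{(k)}$. By Result 1, both values of $\mathcal I$ lie in $[\mathcal I^{(k)},\mathcal I^{(k)}/\kappa_k]$. Their values of $\Delta_\infty=1-\mathcal I^{(2)}/\mathcal I$ therefore differ by at most $(1-\kappa_k)\,\mathcal I^{(2)}/\mathcal I^{(k)}\le1-\kappa_k$.

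For the lower bound we use homogeneous populations. Every $q$ with the pairwise statistics of the population defined by $X$ has $\operatorname{Var}_q\bar r\ge\operatorname{Var}X$. So Eq. (18) implies

$$\mathcal I^{(2)}\ge(\min g)\operatorname{Var}X.\tag{22}$$

Choose $X_1$ and $Y_1$ as in Eq. (3), with $\mathbb ED(Y_1)=b^2\,\mathbb ED(X_1)$, where $b\le1$ is close to $\sqrt{\kappa_k}$. Let $X_0$ have mean $\delta$ and take the two values $a$ and $1-a$, where $a<\delta$. As $a\uparrow\delta$, the ratio $\mathbb ED(X_0)/\operatorname{Var}X_0$ tends to $g(1-\delta)=\min g$.

Let $X$ equal $X_1$ with probability $w$ and $X_0$ otherwise. Define $Y$ in the same way from $Y_1$. Choose $w$ so that

$$w\,b\,\mathbb ED(X_1)=(1-w)\,\mathbb ED(X_0)=:i_0.$$

The two populations are $k$-equivalent, and their values of $\mathcal I$ are $i_0(1+1/b)$ and $i_0(1+b)$. By Eq. (22), their common $\mathcal I^{(2)}$ is at least $(1-o(1))\,i_0$ as $a\uparrow\delta$. Their values of $\Delta_\infty$ thus differ by at least $(1-o(1))(1-b)/(1+b)$. Letting $b\to\sqrt{\kappa_k}$ proves Eq. (7).

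### 5.6 Exponential delays and false plateaus

Suppose that each neuron copies one member of a finite family of binary signals, that each signal has mean $\delta$, and that any $k$ signals are independent. If a sample contains $N'$ distinct signals, then

$$S^{(k)}=N'h(\delta).\tag{23}$$

The reason is that pairwise constraints force copies to agree, and making the distinct signals independent satisfies all constraints of order $k$. In particular, if neurons choose uniformly among $B$ signals, counting coincident pairs gives $I_N^{(k)}/N\le Nh(\delta)/(2B)$.

**The base 2.** Take as signals the $2^{n-1}-1$ nonempty parities of $n-1$ fair bits. They are pairwise independent. A union bound over hyperplanes shows that $n$ random parities determine all the bits with probability at least $\frac12$. So $I(1;n)\ge\frac12\ln2$, whereas $I_N^{(2)}/N=O(N/2^n)$. No condition on $N$ that allows $N=o(2^n)$ can therefore replace $N\gg2^n$ in Eq. (9).

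**General $k$ and $\delta$.** Let $(\omega_0,\dots,\omega_{k-1})$ be uniform on $[0,1)^k$. For $b=1,\dots,B$, let signal $b$ equal $1$ when the fractional part of $\sum_l\omega_lb^l$ is below $\delta$. We call these $B$ signals a *block*.

Any $k$ signals of a block are independent, because a nonsingular integer matrix, here a Vandermonde matrix, preserves the uniform distribution on the torus. All the signals are determined by the position of $\omega$ relative to at most $2kB^k$ hyperplanes. These cut $\mathbb R^k$ into at most $(2kB^k+1)^k$ cells, so the entropy of a block is at most $C_k\ln(2B)$.

For a population that copies a single block,

$$I(1;n)\ge\frac{I_{n+1}}{n+1}\ge h(\delta)-\frac{C_k\ln(2B)}{n+1}.$$

Take $B=\lceil e^{\gamma n}\rceil$ with $\gamma=h(\delta)/(4C_k)$. Then $I(1;n)\ge h(\delta)/2$ for large $n$, while $I_N^{(k)}/N\to0$ whenever $N=o(e^{\gamma n})$. An exponential delay is thus necessary for every fixed $k$ and $\delta$.

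**Proof of Result 5.** Let $\eta=\min_j(1-d_j)$. The sequences $\eta^{L-j}$ and $(1-d_j)\eta^{L-j}$ are nondecreasing in $j$, and the second is at most the first. We can therefore choose random integers $0\le a\le b\le L$ such that

$$\Pr(a<j)=\eta^{L-j},\qquad\Pr(b<j)=(1-d_j)\,\eta^{L-j},\qquad j=1,\dots,L.$$

For each pair $(a,b)$, form a group of $K^{3a}$ blocks with $K^{3(b-a)}$ signals in each. All blocks, in all groups, are independent. A neuron picks its group according to the law of $(a,b)$, and copies a uniformly chosen signal from it.

Let $K^{3j-2}\le N\le K^{3j-1}$. A group with $a<j$ has total entropy $O(K^{3j-3}\ln K)=o(N)$. In a group with $a\ge j$, a sampled neuron shares its block with another with probability $O(1/K)$. Hence

$$\frac{I_N}{Nh(\delta)}\to\Pr(a<j).$$

Similarly, a group with $b<j$ contains only $o(N)$ signals. In a group with $b\ge j$, a sampled neuron shares its signal with another with probability $O(1/K)$. Equation (23) then gives

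$$\frac{I_N^{(k)}}{Nh(\delta)}\to\Pr(b<j).$$

Both limits are uniform over the stated range of $N$, and their ratio is $1-d_j$. This proves Eq. (10).
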